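\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Ent}{{\rm Ent}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{One-sided deviation inequalities at the scale of the variance for non-product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend to dependent coordinates, and sharpen, Tanguy's lower tail estimate for product measures. Our measures $e^{-V}dx$ satisfy Talagrand's transport inequality, and $V$ is a sum of convex one-site potentials and of an interaction with bounded Hessian and arbitrary sign. For monotone functions that are convex along nonnegative directions, the lower tail is sub-Gaussian at the scale of a negative Sobolev norm of the gradient. This norm is controlled by Tanguy's Orlicz functional under a logarithmic Sobolev inequality, and by the variance under a form bound on the one-site potentials. If $0<\rho I\leq\nabla^2V\leq\beta I$, we obtain the bound $\exp(-\rho t^2/(2\beta\Var f))$, both for these functions and for convex ones, and the constant is optimal. The proof uses a coupling of two diffusions and no correlation inequality.
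\end{abstract}

\section{Introduction}

We begin with the Gaussian picture (cf. \cite{Led,Chatt}). Under the standard Gaussian measure $\gamma_n$, a Lipschitz function $f$ has sub-Gaussian tails at the scale $\|f\|_{\rm Lip}$. Its actual fluctuations may be much smaller: $\max_ix_i$ is $1$-Lipschitz, while its variance has order $1/\log n$. Paouris and Valettas \cite{PV1} discovered that, for convex $f$, the lower tail always lives at the scale of the variance. With the constant found by Chen \cite{Chen}, their inequality reads
\begin{equation}\label{eq.pv}
\gamma_n\big(f-\E_{\gamma_n}[f]\leq-t\big)\leq e^{-t^2/(2\Var_{\gamma_n}(f))},\quad t\geq0.
\end{equation}

The argument of \cite{PV1} rests on Ehrhard's inequality, and so applies to few measures. Valettas \cite{Val} transferred it to non-decreasing convex functions of independent $\chi^2$ variables. Huang, Tang and Wang \cite{HTW} recently found the optimal tail curve for $\gamma_n$ and for spherical Cauchy-type laws. For general log-concave measures there is a variance-sensitive bound with exponential, rather than Gaussian, decay \cite{PV2}.

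Tanguy \cite{Tan} took another route, based on semigroups and Harris's inequality. Call a function monotone if it is non-decreasing in all coordinates or non-increasing in all coordinates, and let $\mathcal F_+$ be the set of monotone $C^2$ functions with $\partial^2_{ij}f\geq0$ for all $i,j$. Fix a Young function with $\phi(x)=x^2/\log(e+x)$ for $x\geq1$. Denote by $\|\cdot\|_\phi$ its Orlicz norm, and set $\|\nabla f\|_\phi^2=\sum_i\|\partial_if\|_\phi^2$.

\begin{thm}[Tanguy]\label{thm.tanguy}
Let $\mu$ be a product of probability measures $e^{-W_i}dx$ on $\R$, with $W_i$ smooth and $W_i''\geq-\kappa$, each satisfying the logarithmic Sobolev inequality \eqref{eq.lsi} below. Then, for smooth and sufficiently integrable $f\in\mathcal F_+$,
\[
\Ent_\mu(e^{-f})\leq\frac{Ce^{[1+\kappa/\rho]_+}}{\rho}\,\|\nabla f\|_\phi^2\,\E_\mu[e^{-f}].
\]
\end{thm}

Here $\Ent_\mu(h)=\E_\mu[h\log h]-\E_\mu[h]\log\E_\mu[h]$, and $C$ is a numerical constant. A sub-Gaussian lower tail at the scale $\|\nabla f\|_\phi$ follows. In \cite{Tan}, the variance is singled out as the desired quantity but is reached only for $\gamma_n$, and Harris's inequality appears as the obstacle to non-product measures.

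The aim of this note is to remove independence and, at the same time, to reach the variance. No positive correlation is assumed in exchange.

\medskip

Here is the setting. Let $d\mu=e^{-V}dx$ be a probability measure on $\R^n$ with
\begin{equation}\label{eq.V}
V(x)=\sum_{i=1}^nV_i(x_i)+U(x),\qquad V_i''\geq0,\qquad-\beta I\leq\nabla^2U\leq\beta I,
\end{equation}
where the $V_i$ and $U$ are smooth. We assume Talagrand's transport inequality: for every probability density $h$ with respect to $\mu$,
\begin{equation}\label{eq.T2}
\mathcal W_2^2(\mu,h\mu)\leq\frac2\rho\,\Ent_\mu(h),
\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. Since $\beta$ may be enlarged, we take $0<\rho\leq\beta$. By the Otto--Villani theorem \cite{OV}, \eqref{eq.T2} follows from the logarithmic Sobolev inequality
\begin{equation}\label{eq.lsi}
\rho\,\Ent_\mu(h^2)\leq2\int|\nabla h|^2d\mu .
\end{equation}
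By the Bakry--\'Emery criterion, \eqref{eq.lsi} in turn holds when $\nabla^2V\geq\rho I$ (cf. \cite{BGL}). Set
\[
K=\frac\beta\rho\quad\text{if }\nabla^2U\geq\rho I,\qquad K=\frac{8\beta}\rho\quad\text{otherwise.}
\]

Let $(P_t)_{t\geq0}$ be the semigroup generated by $L=\Delta-\nabla V\cdot\nabla$. It acts on vector fields coordinate by coordinate. For a function or vector field $g$ in $L^2(\mu)$, define the negative Sobolev norm
\begin{equation}\label{eq.norm}
\|g\|_{-1}^2=2\int_0^\infty e^{-2\beta t}\|P_tg\|_2^2\,dt .
\end{equation}

Finally, let $\mathcal G$ be the set of locally Lipschitz monotone functions $f:\R^n\to\R$ such that $s\mapsto f(x+sz)$ is convex for all $x\in\R^n$ and $z\in\R_+^n$. It contains $\mathcal F_+$. It also contains all monotone convex functions, for instance $\max_ix_i$ and $\log\sum_ie^{x_i}$, which are not in $\mathcal F_+$ for $n\geq2$.

\begin{thm}\label{thm.main}
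Assume \eqref{eq.V} and \eqref{eq.T2}. Let $f\in\mathcal G$ with $f,|\nabla f|\in L^2(\mu)$. Then
\begin{align}
\E_\mu\big[e^{-\theta(f-\E_\mu[f])}\big]&\leq e^{v\theta^2/2},\quad\theta\geq0,\label{eq.laplace}\\
\Ent_\mu(e^{-f})&\leq2v\,\E_\mu[e^{-f}],\label{eq.entropy}\\
\mu\big(f-\E_\mu[f]\leq-t\big)&\leq e^{-t^2/(2v)},\quad t\geq0,\label{eq.tail}
\end{align}
with $v=K\|\nabla f\|_{-1}^2$. Moreover:
\begin{enumerate}
\item[(a)] if $\mu$ satisfies \eqref{eq.lsi}, then $v\leq C\beta\rho^{-2}\|\nabla f\|_\phi^2$;
\item[(b)] if $M\geq0$ is such that, for all $i$ and all $h\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq.form}
\int V_i''(x_i)\,h^2d\mu\leq M\int\big(|\nabla h|^2+\beta h^2\big)d\mu,
\end{equation}
then $v\leq K(1+M)\Var_\mu(f)$.
\end{enumerate}
\end{thm}

The same proof treats convex functions without monotonicity.

\begin{thm}\label{thm.convex}
Assume \eqref{eq.V} and \eqref{eq.T2}. Let $f:\R^n\to\R$ be convex or belong to $\mathcal G$, with $f,|\nabla f|\in L^2(\mu)$.
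\begin{enumerate}
\item[(a)] If $\mu$ satisfies \eqref{eq.lsi}, then \eqref{eq.laplace}--\eqref{eq.tail} hold with $v=C\beta\rho^{-2}\|\nabla f\|_\phi^2$.
\item[(b)] If $V=U$, they hold with $v=K\Var_\mu(f)$. In particular, whenever $\rho I\leq\nabla^2V\leq\beta I$,
\begin{equation}\label{eq.sharp}
\mu\big(f-\E_\mu[f]\leq-t\big)\leq\exp\Big(-\frac\rho\beta\cdot\frac{t^2}{2\Var_\mu(f)}\Big),\quad t\geq0.
\end{equation}
\end{enumerate}
For each pair $0<\rho\leq\beta$, the constant $\rho/\beta$ in \eqref{eq.sharp} is the best possible.
\end{thm}

\begin{rem}
\begin{enumerate}
\item Theorem \ref{thm.main}(a) contains Theorem \ref{thm.tanguy}, up to the numerical constant. Indeed \eqref{eq.lsi} tensorizes, and one can take $V_i(s)=W_i(s)+\kappa_+s^2/2$, $U=-\kappa_+|x|^2/2$ and $\beta=\max(\rho,\kappa)$. The exponential dependence on $\kappa/\rho$ becomes linear.
\item Condition \eqref{eq.form} holds with $M=\sup_i\|V_i''\|_\infty/\beta$ when this is finite. It also holds, uniformly in $n$, for double-well potentials with summable quadratic couplings. It cannot simply be omitted, and $\Var_\mu(f)/\|\nabla f\|_\phi^2$ can be arbitrarily small on $\mathcal F_+$. These three facts are proved in Section \ref{sec.examples}.
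\item For $\mu=\gamma_n$ and convex $f$, \eqref{eq.sharp} is exactly \eqref{eq.pv}, and we do not improve on \cite{Chen,HTW} in that case. The point of \eqref{eq.sharp} is that it requires no symmetry and no product structure.
\end{enumerate}
\end{rem}

Let us indicate where the gain comes from. Given a coupling $(X,Y)$ of $\mu$ and $h\mu$, a convex function satisfies $f(X)-f(Y)\leq\nabla f(X)\cdot(X-Y)$. Together with \eqref{eq.T2} and the Cauchy--Schwarz inequality, this gives a lower tail governed by $\E_\mu[|\nabla f|^2]$. This is the classical transport argument of Marton, Bobkov--G\"otze and Samson (cf. \cite{Mar,BG,Sam}). We apply it to the endpoints of two diffusions driven by the same noise. Their difference is then the time integral of an adapted process. Conditioning on the past replaces $\nabla f$ by $P_t\nabla f$ \emph{before} Cauchy--Schwarz is used, and this step takes the place of Harris's inequality.

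Section \ref{sec.tools} constructs the coupling and estimates the norm \eqref{eq.norm}. The two theorems are proved in Section \ref{sec.proof}. Section \ref{sec.examples} gives examples, and Section \ref{sec.upper} deals with the upper tail. Throughout, $f$ is non-constant and $C$ is a numerical constant whose value may vary.

\section{Tools}\label{sec.tools}

\subsection{Semigroup properties}

We use the following standard facts (cf. \cite{BGL,Roy}). Since $V$ is smooth and $\nabla^2V\geq-\beta I$, the equation
\begin{equation}\label{eq.sde}
dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t
\end{equation}
has a unique strong solution, which does not explode and has $\mu$ as a reversible measure. If $B$ is an $(\mathcal A_t)$-Brownian motion and $X_0\sim\mu$ is $\mathcal A_0$-measurable, then
\begin{equation}\label{eq.markov}
\E[g(X_T)\mid\mathcal A_t]=P_{T-t}g(X_t),\quad0\leq t\leq T,\quad g\in L^2(\mu).
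\end{equation}
The $P_t$ are self-adjoint contractions of $L^2(\mu)$, and $C_c^\infty(\R^n)$ is dense in the Dirichlet domain. By Gross's theorem, \eqref{eq.lsi} implies
\begin{equation}\label{eq.hc}
\|P_th\|_2\leq\|h\|_{1+e^{-2\rho t}}.
\end{equation}

\subsection{Representation of the entropy by a coupling}

The drift below is F\"ollmer's \cite{Fol} (see also Lehec \cite{Leh}). Coupling a diffusion with its Girsanov transform through the same noise is the method of Djellout, Guillin and Wu \cite{DGW}. We add an optimal coupling at time $0$, which allows us to work on a short time interval.

\begin{lem}\label{lem.coupling}
Let $T>0$, and let $h$ be a probability density with respect to $\mu$, bounded away from $0$ and $\infty$. Set $H=\Ent_\mu(h)$ and $H_T=\Ent_\mu(P_Th)$. On some filtered probability space there are an $(\mathcal A_t)$-Brownian motion $B$, a progressively measurable process $u$, and adapted processes $X,Y$ such that $X$ solves \eqref{eq.sde} with $X_0\sim\mu$,
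\[
dY_t=-\nabla V(Y_t)dt+u_tdt+\sqrt2\,dB_t,\qquad Y_T\sim h\mu,
\]
and
\begin{equation}\label{eq.costs}
\E|X_0-Y_0|^2\leq\frac{2H_T}\rho,\qquad\E\int_0^T|u_t|^2dt=4(H-H_T).
\end{equation}
\end{lem}

\begin{proof}
Let $\pi$ be an optimal coupling of $\mu$ and $(P_Th)\mu$. Then $\pi(dx,dy)/P_Th(y)$ is a probability measure with second marginal $\mu$. Under a probability $\Q$, let $(X_0,Y_0)$ have this law, and let $B'$ be an independent Brownian motion. Let $(\mathcal A_t)$ be the augmented filtration generated by $(X_0,Y_0)$ and $B'$. Let $Y$ solve \eqref{eq.sde}, driven by $B'$ and started at $Y_0$.

The martingale $N_t=\E_\Q[h(Y_T)\mid\mathcal A_t]$ is bounded away from $0$ and $\infty$, and $N_0=P_Th(Y_0)$. By martingale representation, $dN_t=N_t\,\xi_t\cdot dB'_t$ with $\E_\Q\int_0^T|\xi_t|^2dt<\infty$.

Set $\p=N_T\Q$. Under $\p$ we have $(X_0,Y_0)\sim\pi$ and $Y_T\sim h\mu$, so the first part of \eqref{eq.costs} follows from \eqref{eq.T2}. By Girsanov's theorem, $B_t=B'_t-\int_0^t\xi_sds$ is an $(\mathcal A_t)$-Brownian motion on $[0,T]$ under $\p$. Put $u=\sqrt2\,\xi$, and let $X$ solve \eqref{eq.sde}, driven by $B$ and started at $X_0$. It\^o's formula gives
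\[
\log N_T-\log N_0=\int_0^T\xi_t\cdot dB_t+\frac14\int_0^T|u_t|^2dt.
\]
Since $N_T$ is bounded, $\xi$ is square integrable under $\p$ as well. The left-hand side has $\p$-expectation $H-H_T$, which proves the second part of \eqref{eq.costs}.
\end{proof}

\subsection{Semigroup and negative Sobolev norm}

The first estimate is the hypercontractive computation of Cordero-Erausquin and Ledoux \cite{CL}, which is also used in \cite{Tan}.

\begin{lem}\label{lem.orlicz}
Under \eqref{eq.lsi}, every $h\in L^2(\mu)$ satisfies
\[
\|h\|_{-1}^2\leq\frac1\rho\int_1^2\|h\|_p^2\,dp\leq\frac C\rho\|h\|_\phi^2.
\]
\end{lem}

\begin{proof}
For the first inequality, use $\beta\geq\rho$ and \eqref{eq.hc}, and substitute $p=1+e^{-2\rho t}$. For the second, normalize so that $\|h\|_\phi=1$, and put $I(p)=\int_{\{|h|>1\}}|h|^pd\mu$. For $1\leq p<2$,
\[
I(p)\leq\sup_{x\geq1}x^{p-2}\log(e+x)\leq\frac C{2-p}.
\]
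Hence $I(p)^{(2-p)/p}\leq C$, and $\|h\|_p^2\leq2+2I(p)^{2/p}\leq2+CI(p)$. It remains to note that
\[
\int_1^2I(p)dp=\int_{\{|h|>1\}}\frac{h^2-|h|}{\log|h|}d\mu\leq C\int\phi(|h|)d\mu\leq C.\qedhere
\]
\end{proof}

Negative Sobolev norms of the derivatives are known to bound the variance from above for log-concave measures (cf. Barthe and Klartag \cite{BK}). We need the opposite direction, which comes from the same Bochner-type identity.

\begin{lem}\label{lem.variance}
Under \eqref{eq.form}, every locally Lipschitz $f$ with $f,|\nabla f|\in L^2(\mu)$ satisfies
\[
\|\nabla f\|_{-1}^2\leq(1+M)\Var_\mu(f).
\]
\end{lem}

\begin{proof}
By the spectral theorem, $\|g\|_{-1}^2=\sum_i\int g_i(\beta-L)^{-1}g_i\,d\mu$. Thus $\|g\|_{-1}$ is the supremum of $\int g\cdot\eta\,d\mu$ over all $\eta\in C_c^\infty(\R^n,\R^n)$ with
\[
\sum_i\int\big(|\nabla\eta_i|^2+\beta\eta_i^2\big)d\mu\leq1.
\]
Fix such an $\eta$. Let $\partial_i^*=\partial_iV-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\mu)$, and put $\delta=\sum_i\partial_i^*\eta_i$. Since $\partial_j\partial_i^*-\partial_i^*\partial_j=\partial^2_{ij}V$,
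\begin{align*}
\int\delta^2d\mu&=\sum_{i,j}\int\big(\partial_i\eta_j\,\partial_j\eta_i+\partial_{ij}^2V\,\eta_i\eta_j\big)d\mu\\
&\leq\sum_i\int\big(|\nabla\eta_i|^2+\beta\eta_i^2+V_i''(x_i)\eta_i^2\big)d\mu\leq1+M.
\end{align*}
Therefore $\int\nabla f\cdot\eta\,d\mu=\int(f-\E_\mu[f])\,\delta\,d\mu\leq\sqrt{(1+M)\Var_\mu(f)}$.
\end{proof}

\section{Study of the lower tail -- Proof of Theorems \ref{thm.main} and \ref{thm.convex}}\label{sec.proof}

Both theorems are consequences of the next statement.

\begin{prop}\label{prop.key}
Assume \eqref{eq.V} and \eqref{eq.T2}. Let $f\in L^1(\mu)$ and $g\in L^2(\mu;\R^n)$ be Borel. Suppose that one of the following holds for $\mu$-almost every $x$ and every $y$:
\begin{enumerate}
\item[(A)] all $g_i(x)\geq0$, and $f(x)-f(y)\leq\sum_ig_i(x)|x_i-y_i|$;
\item[(B)] $V=U$, and $f(x)-f(y)\leq g(x)\cdot(x-y)$.
\end{enumerate}
Then \eqref{eq.laplace}--\eqref{eq.tail} hold with $v=K\|g\|_{-1}^2$.
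\end{prop}

\begin{proof}
Let $\alpha=\rho$ if $\nabla^2U\geq\rho I$, and $\alpha=-\beta$ otherwise. In both cases $\alpha I\leq\nabla^2U\leq\beta I$. Set
\[
b(r)=e^{-\beta r}\|P_rg\|_2,\qquad k(r)=b(r)+(\beta-\alpha)\int_0^re^{-\alpha(r-s)}b(s)ds,
\]
and $S=\|g\|_{-1}^2=2\int_0^\infty b^2$. Since the semigroup contracts $L^2(\mu)$,
\begin{equation}\label{eq.decay}
b(r)\leq e^{-\beta(r-s)}b(s),\quad0\leq s\leq r.
\end{equation}

\emph{Step 1: a bound on the difference of the means.} Take $h,T,X,Y,u$ as in Lemma \ref{lem.coupling}. Put $Z=X-Y$ and
\[
m_h=\E_\mu[f]-\E_\mu[fh]=\E[f(X_T)-f(Y_T)].
\]
The Brownian terms cancel in $Z$. So $Z$ is absolutely continuous, and
\[
\dot Z_t=-(D_t+A_t)Z_t-u_t.
\]
Here $A_t=\int_0^1\nabla^2U(Y_t+sZ_t)ds$ satisfies $\alpha I\leq A_t\leq\beta I$, and $D_t$ is the diagonal matrix with entries $D_t^i=\int_0^1V_i''(Y_t^i+sZ_t^i)ds\geq0$.

In particular, $\frac d{dt}|Z_t|\leq-\alpha|Z_t|+|u_t|$ for almost every $t$. Write $z(t)=(\E|Z_t|^2)^{1/2}$ and $a(t)=(\E|u_t|^2)^{1/2}$. The inequalities of Gronwall and Minkowski give
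\begin{equation}\label{eq.z}
z(t)\leq e^{-\alpha t}z(0)+\int_0^te^{-\alpha(t-s)}a(s)ds.
\end{equation}

Next, introduce the adapted process $w_t=(\beta I-A_t)Z_t-u_t$. It satisfies
\begin{equation}\label{eq.w}
(\E|w_t|^2)^{1/2}\leq(\beta-\alpha)z(t)+a(t).
\end{equation}
Each coordinate of $Z$ solves the scalar equation $\dot Z_t^i=-(\beta+D_t^i)Z_t^i+w_t^i$. Since $D_t^i\geq0$, variation of constants yields
\begin{equation}\label{eq.duhamel}
|Z_T^i|\leq e^{-\beta T}|Z_0^i|+\int_0^Te^{-\beta(T-t)}|w_t^i|\,dt.
\end{equation}

In case (A), we have $m_h\leq\sum_i\E[g_i(X_T)|Z_T^i|]$ because $X_T\sim\mu$. Insert \eqref{eq.duhamel}, and use \eqref{eq.markov} to condition each term on $\mathcal A_0$ or $\mathcal A_t$:
\[
m_h\leq e^{-\beta T}\sum_i\E\big[P_Tg_i(X_0)|Z_0^i|\big]+\int_0^Te^{-\beta(T-t)}\sum_i\E\big[P_{T-t}g_i(X_t)|w_t^i|\big]dt.
\]
In case (B), $D_t=0$, so \eqref{eq.duhamel} is an identity once the absolute values are removed. The last display then holds without absolute values.

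In both cases, the Cauchy--Schwarz inequality, the fact that $X_t\sim\mu$, and \eqref{eq.w} give
\[
m_h\leq b(T)z(0)+\int_0^Tb(T-t)\big[(\beta-\alpha)z(t)+a(t)\big]dt.
\]
After substituting \eqref{eq.z} and exchanging the integrals, we get
\[
m_h\leq k(T)z(0)+\int_0^Tk(T-s)a(s)ds.
\]
By \eqref{eq.costs}, $\rho z(0)^2+\frac12\int_0^Ta^2\leq2H$. A second application of Cauchy--Schwarz leads to
\begin{equation}\label{eq.vT}
m_h\leq\sqrt{2v_TH},\qquad v_T=\frac{k(T)^2}\rho+2\int_0^Tk(r)^2dr.
\end{equation}

\emph{Step 2: the choice of $T$.} Suppose first that $\alpha=-\beta$. Choose $T$ with $e^{2\beta T}=2$, so that $\int_0^Te^{2\beta s}ds=1/(2\beta)$. By \eqref{eq.decay}, $b(T)^2/(2\beta)\leq\int_0^Tb^2\leq S/2$. By Cauchy--Schwarz, $2\beta\int_0^Te^{\beta(T-s)}b(s)ds\leq\sqrt{\beta S}$. Hence $k(T)^2\leq4\beta S$. Young's convolution inequality gives
\[
\|k\|_{L^2(0,T)}\leq\big(1+2(\sqrt2-1)\big)\|b\|_{L^2(0,T)}\leq2\sqrt{S/2}.
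\]
Thus $v_T\leq4(\beta/\rho+1)S\leq KS$.

Suppose now that $\alpha=\rho$. Write $k=b+(\beta-\rho)q$, with $q(r)=\int_0^re^{-\rho(r-s)}b(s)ds$. Both $b$ and $q$ decay exponentially, $q(0)=0$, and $q'=b-\rho q$. Multiplying this equation by $q$ and integrating, we find
\[
\rho\int_0^\infty q^2=\int_0^\infty bq=\int_0^\infty b(s)\int_s^\infty e^{-\rho(r-s)}b(r)\,dr\,ds\leq\frac1{\beta+\rho}\int_0^\infty b^2,
\]
where the last step uses \eqref{eq.decay}. Consequently
\[
\int_0^\infty k^2=\int_0^\infty b^2+\frac{\beta^2-\rho^2}\rho\int_0^\infty bq\leq\frac\beta\rho\int_0^\infty b^2.
\]
Since $k(T)\to0$, we obtain $\lim_{T\to\infty}v_T\leq\beta S/\rho=KS$.

Neither $m_h$ nor $H$ depends on $T$. So in both cases \eqref{eq.vT} gives, with $v=KS$,
\begin{equation}\label{eq.transport}
\E_\mu[f]-\E_\mu[fh]\leq\sqrt{2v\,\Ent_\mu(h)}
\end{equation}
for every probability density $h$ bounded away from $0$ and $\infty$.

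\emph{Step 3: duality.} We conclude as in \cite{BG}. Fix $\theta,\ell>0$. Let $f_\ell=\max(-\ell,\min(f,\ell))$, $c_\ell=\E_\mu[e^{-\theta f_\ell}]$ and $h=e^{-\theta f_\ell}/c_\ell$. By \eqref{eq.transport},
\[
\theta\big(\E_\mu[f]-\E_\mu[fh]\big)\leq\frac{v\theta^2}2+\Ent_\mu(h)=\frac{v\theta^2}2-\theta\E_\mu[f_\ell h]-\log c_\ell.
\]
We have $f-f_\ell\leq(f-\ell)_+$, and $h\leq1$ on $\{f>\ell\}$. Therefore
\[
\log c_\ell+\theta\E_\mu[f]\leq\frac{v\theta^2}2+\theta\E_\mu[(f-\ell)_+].
\]
Fatou's lemma, as $\ell\to\infty$, proves \eqref{eq.laplace}. Chernoff's bound then gives \eqref{eq.tail}. Finally, $\psi(\theta)=\log\E_\mu[e^{-\theta(f-\E_\mu[f])}]$ is finite, convex and nonnegative on $\R_+$. Hence
\[
\frac{\Ent_\mu(e^{-f})}{\E_\mu[e^{-f}]}=\psi'(1)-\psi(1)\leq\psi(2)-2\psi(1)\leq2v,
\]
which is \eqref{eq.entropy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The statement is invariant under the change of variables $x\mapsto-x$, so we may take $f$ non-decreasing. Let $f$ be differentiable at $x$, which is the case for almost every $x$. Given $y$, let $z\in\R_+^n$ have coordinates $(x_i-y_i)_+$. Then $y\geq x-z$ coordinatewise. Monotonicity, followed by convexity along $z$, gives
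\[
f(y)\geq f(x-z)\geq f(x)-\nabla f(x)\cdot z.
\]
So (A) holds with $g=\nabla f$, and Proposition \ref{prop.key} applies. Part (a) is Lemma \ref{lem.orlicz} applied to each $\partial_if$. Part (b) is Lemma \ref{lem.variance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.convex}]
When $V=U$, \eqref{eq.form} holds with $M=0$. The case $f\in\mathcal G$ is therefore contained in Theorem \ref{thm.main}. A convex $f$ satisfies (A) with $g_i=|\partial_if|$, and Lemma \ref{lem.orlicz} gives (a). If $V=U$, it satisfies (B) with $g=\nabla f$, and Lemma \ref{lem.variance} gives (b).

For optimality, let $n=1$ and $f(x)=x$. Choose a smooth even $V$ with $\rho\leq V''\leq\beta$, such that $V''=\beta$ on $[-R,R]$ and $V''=\rho$ outside $[-R-1,R+1]$. Then $t^{-2}\log\mu(f\leq-t)\to-\rho/2$ as $t\to\infty$. If \eqref{eq.sharp} holds with $c$ in place of $\rho/\beta$, it follows that $c\leq\rho\Var_\mu(f)$. By dominated convergence, $\Var_\mu(f)\to1/\beta$ as $R\to\infty$. Hence $c\leq\rho/\beta$.
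\end{proof}

\section{Examples and potential extensions}\label{sec.examples}

\subsection{Unbounded spin systems}

Let $W$ be a polynomial of even degree at least $4$ with positive leading coefficient, for instance a double well. Let $J$ be a symmetric matrix, with entries of any sign, such that $\max_j\sum_k|J_{jk}|\leq\Lambda$ for some $\Lambda>0$. Consider the probability measure
\begin{equation}\label{eq.spin}
d\mu\propto\exp\Big(-\sum_{i=1}^nW(x_i)+\frac12\,x\cdot Jx\Big)dx.
\end{equation}

\begin{cor}\label{cor.spin}
Suppose that the measure \eqref{eq.spin} satisfies \eqref{eq.T2}. Then every $f\in\mathcal G$ with $f,|\nabla f|\in L^2(\mu)$ satisfies \eqref{eq.laplace}--\eqref{eq.tail} with $v=C_{W,\Lambda,\rho}\Var_\mu(f)$. The constant depends only on $W$, $\Lambda$ and $\rho$.
\end{cor}

For small $\Lambda$, the hypothesis holds with $\rho$ independent of $n$ (cf. \cite{OR}). The corollary itself does not require $\Lambda$ to be small.

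\begin{proof}
Let $\kappa=(-\inf W'')_+$. Then \eqref{eq.V} holds with $V_i(s)=W(s)+\kappa s^2/2$ and $\beta=\max(\rho,\kappa+\Lambda)$. We check \eqref{eq.form} by the usual Lyapunov function method. For smooth $\Phi$ and $h\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq.lyap}
\int\big(-L\Phi-|\nabla\Phi|^2\big)h^2d\mu=\int\big(2h\nabla h\cdot\nabla\Phi-h^2|\nabla\Phi|^2\big)d\mu\leq\int|\nabla h|^2d\mu.
\end{equation}

Fix $i$, let $|J|$ be the matrix $(|J_{jk}|)$, and set $\omega=\sum_{l\geq0}(2\Lambda)^{-l}|J|^le_i$. This vector has nonnegative entries. It satisfies $\omega_i\geq1$, $\sum_j\omega_j\leq2$, and $|J|\omega\leq2\Lambda\omega$ coordinatewise. Hence
\[
\Big|\sum_{j,k}\omega_jJ_{jk}x_jx_k\Big|\leq\frac12\sum_{j,k}\omega_j|J_{jk}|(x_j^2+x_k^2)\leq\frac{3\Lambda}2\sum_j\omega_jx_j^2.
\]
Comparing degrees, there is $c=c(W,\Lambda)\geq0$ such that
\[
sW'(s)-1-\big(2+\tfrac32\Lambda\big)s^2\geq W''(s)+\kappa-c,\quad s\in\R.
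\]
For $\Phi=\frac12\sum_j\omega_jx_j^2$, we deduce
\begin{align*}
-L\Phi-|\nabla\Phi|^2&=\sum_j\omega_j\big(x_jW'(x_j)-1-\omega_jx_j^2\big)-\sum_{j,k}\omega_jJ_{jk}x_jx_k\\
&\geq\sum_j\omega_j\big(V_j''(x_j)-c\big)\geq V_i''(x_i)-2c.
\end{align*}
By \eqref{eq.lyap}, condition \eqref{eq.form} holds with $M=\max(1,2c/\beta)$.
\end{proof}

\subsection{The maximum}

Assume \eqref{eq.V} and \eqref{eq.lsi}, with $n\geq2$. Suppose that $\mu$ is invariant under a transitive group of permutations of the coordinates, as is a translation-invariant spin system on a discrete torus. For $f=\max_ix_i$, each $\partial_if$ is the indicator of a set of measure $1/n$. Lemma \ref{lem.orlicz} gives
\[
\|\nabla f\|_{-1}^2\leq\frac1\rho\int_1^2n^{1-2/p}dp\leq\frac2{\rho\log n}.
\]
Theorem \ref{thm.main} then yields the superconcentration estimate
\[
\mu\big(f-\E_\mu[f]\leq-t\big)\leq\exp\Big(-\frac{\rho\,t^2\log n}{4K}\Big),\quad t\geq0.
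\]

\subsection{Comparison of the bounds}

The variance bound is strictly stronger than the Orlicz bound, even on $\mathcal F_+$ and for $\mu=\gamma_n$. Let $G$ be a standard Gaussian variable and let $a$ be large. Put $p=\p(G>a)$ and $\sigma^2=\Var((G-a)_+)\simeq p/a^2$. Define
\[
\Psi(x)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\big((x_i-a)_+-\E(G-a)_+\big),\qquad f=(\Psi-a)_+.
\]
Then $\partial_if=1_{E_i}/(\sigma\sqrt n)$, where $E_i=\{x_i>a,\ \Psi>a\}$. As $n\to\infty$, the central limit theorem gives $\Var_{\gamma_n}(f)\to\sigma^2$ and $\gamma_n(E_i)\to p^2$. For sets of small measure, $\|1_E\|_\phi^2\simeq\gamma_n(E)/\log(1/\gamma_n(E))$. So, for large $n$,
\[
\|\nabla f\|_\phi^2\simeq\frac{p^2}{a^2\sigma^2}\simeq a^2\,\Var_{\gamma_n}(f).
\]
Mollifying the positive parts produces elements of $\mathcal F_+$ with the same behavior.

Next, the factor $1+M$ in Theorem \ref{thm.main}(b) has the right order. Take $n=1$, $f(x)=x$, $V_1(x)=\sqrt{1+R^2x^2}$ with $R\geq1$, and $U(x)=x^2/2$ up to a normalizing constant. Here $\rho=\beta=1$, and \eqref{eq.form} holds with $M=R^2$. We have $\Var_\mu(f)\leq C/R^2$, whereas letting $t\to\infty$ in \eqref{eq.tail} forces $v\geq1$. In particular, no variance bound with a constant depending only on $\rho$ and $\kappa$ can hold in the setting of Theorem \ref{thm.tanguy}.

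\begin{rem}
In \eqref{eq.duhamel} we used that the unbounded part of $\nabla^2V$ is diagonal, and we lost the signs of the $Z^i$. Two questions are therefore not settled here. The first is whether Theorem \ref{thm.main}(a) holds under \eqref{eq.lsi} and $\nabla^2V\geq-\beta I$ alone. The second is whether Corollary \ref{cor.spin} extends to convex functions that are not monotone.
\end{rem}

\section{About the upper tail}\label{sec.upper}

Let $\mathcal F_-=-\mathcal F_+$. For $\gamma_n$, Nguyen Tien proved that functions in $\mathcal F_-$ have a sub-Gaussian upper tail at the scale of the variance (cf. \cite[Section 5]{Tan}). The semigroup proof given there needs the exact commutation of the Ornstein--Uhlenbeck semigroup with the gradient. Applying Theorem \ref{thm.main}(b) to $-f$ removes this restriction.

\begin{cor}
Assume \eqref{eq.V}, \eqref{eq.T2} and \eqref{eq.form}. Let $-f\in\mathcal G$, for instance $f\in\mathcal F_-$, with $f,|\nabla f|\in L^2(\mu)$. Then
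\[
\mu\big(f-\E_\mu[f]\geq t\big)\leq\exp\Big(-\frac{t^2}{2K(1+M)\Var_\mu(f)}\Big),\quad t\geq0.
\]
\end{cor}

For $\gamma_n$ one has $K=1$ and $M=0$, and linear functions show that the resulting constant is optimal.

\end{document}
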